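# AN ELEMENTARY PROOF OF THE RATES OF CONVERGENCE OF TIME-DEPENDENT QUANTILE ESTIMATES IN A SIMULATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heimrich, Kohler and Kristl (2020) derived supremum norm rates for a kernel estimate of a time-dependent quantile and for its importance-sampling variant. Their setting has independent observations at equidistant times, distribution functions that are Hölder continuous in time, and densities bounded away from zero near the quantile. The importance-sampling result also requires bounded densities, a uniformly accurate initial estimate, and a surrogate model that is uniformly accurate outside a set of small probability. We give a short proof of both results, for the same estimates, kernels and bandwidths. The only probability bound imported is Hoeffding's inequality; covering numbers and Vapnik–Chervonenkis theory are not needed. Two hypotheses of the original importance-sampling theorem turn out to be unnecessary.

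**Key words and phrases:** Conditional quantile estimation, Hoeffding's inequality, importance sampling, rate of convergence.

## 1. Introduction

Consider a real-valued stochastic process $(Y_t)_{t\in[0,1]}$ and a level $\alpha\in(0,1)$. Write

$$G_t(y)=\mathbf P(Y_t\le y),\qquad q_t=\inf\{y\in\mathbb R: G_t(y)\ge\alpha\}$$

for the cumulative distribution function (cdf) and the $\alpha$-quantile of $Y_t$. The task is to recover the curve $t\mapsto q_t$ in the supremum norm from independent observations at the times $t_i=i/n$, $i=1,\dots,n$.

Heimrich, Kohler and Kristl (2020), abbreviated HKK below, met this problem in mechanical engineering. In their example, $Y_t=m(t,X_t)$ is the impact force of a suspension strut, $X_t$ is the random stiffness of an aging spring, and each evaluation of $m$ is an expensive computer experiment. It therefore pays to evaluate $m$ only at inputs whose output is likely to be near $q_t$. Their main theorem quantifies the gain, and the purpose of this paper is to prove it by elementary means.

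### 1.1. Main results

Given a kernel $K$ and a bandwidth $h_n>0$, set

$$w_i(t)=\frac{K((t-t_i)/h_n)}{\sum_{j=1}^nK((t-t_j)/h_n)},\qquad \lambda_n=\sqrt{\frac{\log n}{nh_n}}. \tag{1.1}$$

Both estimates of HKK invert an average of step functions formed with these weights. Suppose that $G_t(y)$ is Hölder continuous in $t$ with exponent $p\in(0,1]$, and that the density of $Y_t$ is uniformly bounded away from zero near $q_t$. Suppose also that $K$ is even, unimodal, bounded, compactly supported and positive near zero, and that $h_n\to0$ and $\lambda_n\to0$.

Then the plain estimate has error of order $\lambda_n+h_n^p$ (Theorem 1). For uniformly bounded densities, the importance-sampling estimate has error of order $\delta_n\lambda_n+h_n^p$ (Theorem 2, the main result). Here $\delta_n\to0$ bounds the uniform errors of an initial quantile estimate and of a surrogate for $m$. The surrogate may be inaccurate on a fixed set of inputs of probability $O(\delta_n)$.

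The proof rests on two observations.

1. **No uniformity in $y$ is needed.** We compare the $i$th observation with just two thresholds, $q_{t_i}-s$ and $q_{t_i}+s$. These are centered at its own quantile and do not depend on $t$. Monotonicity transfers the comparison to $q_t$.
2. **Uniformity in $t$ costs only a finite union bound.** Each level set $\{i:w_i(t)>u\}$ is a block of consecutive indices, and there are at most $n^2$ such blocks.

We use the $i$th importance sample only near $q_{t_i}$, where it gives an exactly unbiased estimate of $G_{t_i}$. As a result, we do not need the condition of HKK that ties $h_n$ to $\delta_n$. We also do not need their separate smoothness assumption on $t\mapsto q_t$.

### 1.2. Discussion of related results

The estimates and the rates are due to HKK. The sampling scheme goes back to Kohler, Krzyżak, Tent and Walk (2018), who treated a single quantile without time dependence. The localization step in Subsection 4.3 is the idea behind their construction, and we prove it in full.

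The only earlier proof of Theorem 2 known to us is that of HKK. It uses $L_1$ covering numbers of the two-parameter class

$$(u,x)\mapsto a_u\,\mathbf 1_{\{m(u,x)\le y\}}\,K((t-u)/h_n),\qquad t\in[0,1],\ y\in\mathbb R,$$

where $a_u$ is the normalizing constant of Section 3, and bounds them through the Vapnik–Chervonenkis dimension. (This description is based on the treatment of their Lemma 2 in the supplement to the preprint; we have not consulted the journal's supplement.) The two observations above make this empirical process argument unnecessary.

The individual devices we use are known. Trapping a sample quantile between two thresholds by Hoeffding's inequality is classical (Serfling (1980, Section 2.3.2)), and Truong (1989) obtained supremum norm rates for local medians by related reasoning. Closest to our argument are Dümbgen and Johns (2004) and Dümbgen and Lüthi (2022). To obtain confidence bands for isotonic quantile curves, they count the observations below the true curve on all intervals simultaneously. Union bounds over intervals also appear in Yang and Barber (2019) and Mösching and Dümbgen (2020). Reducing a general kernel to uniform kernels is likewise an old idea; compare Härdle, Janssen and Serfling (1988). Our contribution is to combine these devices into one short argument that covers both theorems of HKK.

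### 1.3. Outline

Section 2 states the result for the plain estimate, and Section 3 the result for the importance-sampling estimate. Section 4 contains the proofs. The estimates are unchanged, so we refer to HKK for their finite-sample behavior.

## 2. Estimation of Time-Dependent Quantiles by Local Averaging

We label the assumptions as in HKK. Those on the data are the following.

**(A1)** The observations $Y_1^{(t_1)},\dots,Y_n^{(t_n)}$ are independent, and $Y_i^{(t_i)}$ has cdf $G_{t_i}$.

**(A2)** Each $Y_t$ has a Lebesgue density $g(t,\cdot)$. There are $\epsilon,c_1>0$ such that $g(t,y)\ge c_1$ whenever $t\in[0,1]$ and $|y-q_t|<\epsilon$.

**(A3)** There are $C>0$ and $p\in(0,1]$ such that $|G_t(y)-G_{t'}(y)|\le C|t-t'|^p$ for all $t,t'\in[0,1]$ and $y\in\mathbb R$.

The kernel and the bandwidth are subject to two conditions.

**(EST1)** $K$ is even and nonincreasing on $[0,\infty)$. For some $c_2,c_3,\rho,R>0$,
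$$c_2\mathbf 1_{[-\rho,\rho]}\le K\le c_3\mathbf 1_{[-R,R]}.$$

**(EST2)** $h_n\to0$ and $nh_n/\log n\to\infty$.

The local averaging estimate is

$$\hat q_t=\inf\Big\{y\in\mathbb R:\sum_{i=1}^nw_i(t)\,\mathbf 1_{\{Y_i^{(t_i)}\le y\}}\ge\alpha\Big\}. \tag{2.1}$$

**Theorem 1.** *Assume (A1)–(A3), (EST1) and (EST2). Then there is a constant $c>0$ such that, for all sufficiently large $n$,*

$$\mathbf P\Big(\sup_{t\in[0,1]}|\hat q_t-q_t|>c\,(\lambda_n+h_n^p)\Big)\le\frac2{n^2}.$$

*In particular, if $h_n$ is a positive constant times $(\log n/n)^{1/(2p+1)}$, then with probability tending to one the error is at most a constant times $(\log n/n)^{p/(2p+1)}$.*

**Remark 1.** Our proofs exhibit an event on which the error bound holds for all $t$ at once. The conclusions may therefore be read in outer probability, and measurability of the supremum plays no role.

## 3. Importance Sampling in a Simulation Model

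Now let $Y_t=m(t,X_t)$, where $m:[0,1]\times\mathbb R^d\to\mathbb R$ is measurable and $X_t$ has Lebesgue density $f(t,\cdot)$. Preliminary data $\mathcal D_n$ provide a measurable surrogate $m_n$ for $m$ and an initial estimate $\bar q_t$ of $q_t$. In HKK these data consist of two independent samples, but their form does not matter here. Let $S_n\subseteq\mathbb R^d$ be nonrandom Borel sets. We add three assumptions.

**(A4)** Condition (A2) holds, and $g(t,y)\le c_4$ for some constant $c_4$ and all $t$ and $y$.

**(EST3)** For some numbers $\beta_n>0$ with $\beta_n\to0$,
$$\mathbf P\Big(\sup_{t\in[0,1],\,x\in S_n}|m_n(t,x)-m(t,x)|>\beta_n\Big)\to0.$$

**(EST4)** For some numbers $\eta_n\ge0$ with $\eta_n\to0$,
$$\mathbf P\Big(\sup_{t\in[0,1]}|\bar q_t-q_t|>\eta_n\Big)\to0.$$

Put $\delta_n=\beta_n+\eta_n$. We require that, for some constant $c_5$ and all large $n$,

$$\sup_{t\in[0,1]}\mathbf P(X_t\notin S_n)\le c_5\delta_n. \tag{3.1}$$

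Define the disjoint sets

$$A_t=\{x\in S_n:|m_n(t,x)-\bar q_t|\le3\delta_n\}\cup(\mathbb R^d\setminus S_n),$$
$$B_t=\{x\in S_n:m_n(t,x)<\bar q_t-3\delta_n\},$$

and their masses

$$a_t=\int_{A_t}f(t,x)\,dx,\qquad b_t=\int_{B_t}f(t,x)\,dx.$$

Conditionally on $\mathcal D_n$, draw $Z_1,\dots,Z_n$ independently, where $Z_i$ has density $\mathbf 1_{A_{t_i}}f(t_i,\cdot)/a_{t_i}$. The importance-sampling estimate is

$$\hat q_t^{(IS)}=\inf\Big\{y\in\mathbb R:\sum_{i=1}^nw_i(t)\big(b_{t_i}+a_{t_i}\mathbf 1_{\{m(t_i,Z_i)\le y\}}\big)\ge\alpha\Big\}. \tag{3.2}$$

Its bandwidth need not be the one used for $\bar q_t$. If some $a_{t_i}$ vanishes, the estimate may be defined arbitrarily; the proof shows that this has probability tending to zero.

**Theorem 2.** *Assume (A3), (A4), (EST1)–(EST4) and (3.1). Then there is a constant $c>0$ such that*

$$\mathbf P\bigg(\sup_{t\in[0,1]}|\hat q_t^{(IS)}-q_t|>c\Big((\beta_n+\eta_n)\sqrt{\frac{\log n}{nh_n}}+h_n^p\Big)\bigg)\to0\qquad(n\to\infty).$$

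*In particular, if under these assumptions*

$$h_n=c_6\,(\beta_n+\eta_n)^{2/(2p+1)}\Big(\frac{\log n}{n}\Big)^{1/(2p+1)} \tag{3.3}$$

*for some $c_6>0$, then there is a constant $c'>0$ such that*

$$\mathbf P\bigg(\sup_{t\in[0,1]}|\hat q_t^{(IS)}-q_t|>c'(\beta_n+\eta_n)^{2p/(2p+1)}\Big(\frac{\log n}{n}\Big)^{p/(2p+1)}\bigg)\to0.$$

**Remark 2.** This statement contains Theorem 2 of HKK. Our $a_t$, $S_n$ and $h_n$ are their $c_t$, $K_n$ and $h_{n,1}$, and their (EST5) is (EST2) for this bandwidth. Their condition $\mathbf P(\exists t:X_t\notin S_n)=O(\delta_n)$ implies (3.1). Besides left-continuity of the kernel, we have dropped two of their hypotheses:

- (A5), which asks that $t\mapsto q_t$ be Hölder continuous with some exponent $p'\in(0,1]$;
- (EST6), which asks that $h_n^{\min\{p,p'\}}/\delta_n\to0$.

**Remark 3.** The bandwidth (3.3) satisfies (EST2) exactly when $\delta_n(n/\log n)^p\to\infty$. This holds if $\eta_n$ is a constant times $(\log n/n)^{p/(2p+1)}$, as Theorem 1 permits. If also $\beta_n\le\eta_n$, we recover the rate $(\log n/n)^{p(4p+1)/(2p+1)^2}$ of HKK.

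## 4. Proofs

We use the following inequality of Hoeffding (1963, Theorem 2). If $\xi_1,\dots,\xi_k$ are independent and centered, and each takes its values in a nonrandom interval of length $\gamma>0$, then

$$\mathbf P(\xi_1+\dots+\xi_k\ge x)\le\exp\big(-2x^2/(k\gamma^2)\big)\qquad(x>0).$$

### 4.1. Auxiliary results

A *block* is a nonempty set of consecutive integers in $\{1,\dots,n\}$. We call a probability vector $w=(w_1,\dots,w_n)$ *unimodal* if $\{i:w_i>u\}$ is a block for every $0\le u<\|w\|_\infty$.

**Lemma 1.** *Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be as in Hoeffding's inequality. With probability at least $1-n^{-2}$, all unimodal probability vectors $w$ satisfy*

$$\sum_{i=1}^nw_i\xi_i\le\gamma\sqrt{2\|w\|_\infty\log n}.$$

**Proof.** For a given block $I$, the inequality $\sum_{i\in I}\xi_i\le\gamma\sqrt{2|I|\log n}$ fails with probability at most $n^{-4}$. Hence, with probability at least $1-n^{-2}$, it holds for all blocks.

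On this event, let $w$ be unimodal and put $I_u=\{i:w_i>u\}$. Then

$$\sum_{i=1}^nw_i\xi_i=\int_0^{\|w\|_\infty}\sum_{i\in I_u}\xi_i\,du\le\gamma\sqrt{2\log n}\int_0^{\|w\|_\infty}\sqrt{|I_u|}\,du.$$

Since $\int_0^{\|w\|_\infty}|I_u|\,du=\sum_iw_i=1$, the Cauchy–Schwarz inequality bounds the last integral by $\sqrt{\|w\|_\infty}$. ∎

The next lemma handles both estimates. Set

$$\kappa=\frac{2c_3}{c_2\rho},\qquad L=\frac{2\sqrt\kappa}{c_1},\qquad\omega_n=\frac{C(Rh_n)^p}{c_1}.$$

Under (EST2), all sufficiently large $n$ satisfy

$$n\ge2,\qquad 1/n\le\rho h_n\le1,\qquad\omega_n\le\epsilon. \tag{4.1}$$

**Lemma 2.** *Assume (A2), (A3), (EST1) and (4.1). Let $\gamma>0$ be such that $s=L\gamma\lambda_n\le\epsilon$. Let $F_1,\dots,F_n$ be independent random nondecreasing functions on $\mathbb R$, each with values in a nonrandom interval of length $\gamma$. Suppose that*

$$\mathbf EF_i(y)=G_{t_i}(y)\quad\text{at the two points }y=q_{t_i}\pm s\qquad(i=1,\dots,n). \tag{4.2}$$

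*Then, with probability at least $1-2n^{-2}$, the quantity $\tilde q_t=\inf\{y:\sum_iw_i(t)F_i(y)\ge\alpha\}$ satisfies*

$$|\tilde q_t-q_t|\le s+\omega_n\qquad\text{for all }t\in[0,1].$$

**Proof.** *Step 1: the quantiles.* Since $G_t$ is continuous, $G_t(q_t)=\alpha$. Thus (A2) gives

$$G_t(q_t+u)\ge\alpha+c_1u,\qquad G_t(q_t-u)\le\alpha-c_1u\qquad(0\le u\le\epsilon). \tag{4.3}$$

If $|t-t'|\le Rh_n$, then (A3) and (4.3) yield $G_{t'}(q_t+\omega_n)\ge G_t(q_t+\omega_n)-c_1\omega_n\ge\alpha$, so $q_{t'}\le q_t+\omega_n$. The same holds with $t$ and $t'$ interchanged. Hence

$$|q_{t_i}-q_t|\le\omega_n\quad\text{whenever }K((t-t_i)/h_n)>0. \tag{4.4}$$

*Step 2: the weights.* The interval $[t-\rho h_n,t+\rho h_n]\cap[0,1]$ has length at least $\rho h_n$. It therefore contains at least $\lfloor n\rho h_n\rfloor\ge n\rho h_n/2$ of the points $t_i$. So the denominator in (1.1) is at least $c_2n\rho h_n/2$, and $\|w(t)\|_\infty\le\kappa/(nh_n)$. Moreover, $w(t)$ is unimodal, because the sets $\{z:K(z)>u\}$ are intervals.

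*Step 3: the two thresholds.* By (4.2), Lemma 1 applies to each of the sequences

$$\xi_i^+=G_{t_i}(q_{t_i}+s)-F_i(q_{t_i}+s),\qquad\xi_i^-=F_i(q_{t_i}-s)-G_{t_i}(q_{t_i}-s).$$

Thus, with probability at least $1-2n^{-2}$, for both signs and all $t$,

$$\sum_iw_i(t)\xi_i^\pm\le\gamma\sqrt{2\kappa}\,\lambda_n<c_1s.$$

On this event, the monotonicity of $F_i$, together with (4.4) and (4.3), gives

$$\sum_iw_i(t)F_i(q_t+\omega_n+s)\ge\sum_iw_i(t)F_i(q_{t_i}+s)\ge\alpha+c_1s-\sum_iw_i(t)\xi_i^+>\alpha,$$

$$\sum_iw_i(t)F_i(q_t-\omega_n-s)\le\sum_iw_i(t)F_i(q_{t_i}-s)\le\alpha-c_1s+\sum_iw_i(t)\xi_i^-<\alpha.$$

Since $\sum_iw_i(t)F_i$ is nondecreasing, $\tilde q_t$ lies between $q_t-\omega_n-s$ and $q_t+\omega_n+s$. ∎

### 4.2. Proof of Theorem 1

Apply Lemma 2 with $F_i(y)=\mathbf 1_{\{Y_i^{(t_i)}\le y\}}$ and $\gamma=1$. Independence and (4.2) follow from (A1), and $s=L\lambda_n\le\epsilon$ for large $n$ by (EST2). This proves the first assertion with $c=\max\{L,CR^p/c_1\}$.

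The particular bandwidth satisfies (EST2) and makes both $\lambda_n$ and $h_n^p$ constant multiples of $(\log n/n)^{p/(2p+1)}$. This gives the second assertion. ∎

### 4.3. Proof of Theorem 2

Let $E_n$ be the event that $|m_n-m|\le\beta_n$ on $[0,1]\times S_n$ and $|\bar q_t-q_t|\le\eta_n$ for all $t$. It depends only on $\mathcal D_n$, and $\mathbf P(E_n)\to1$ by (EST3) and (EST4). Condition on $\mathcal D_n$ and suppose that $E_n$ occurs. Then $A_t$, $B_t$, $a_t$ and $b_t$ are nonrandom.

For $x\in S_n$, the numbers $m_n(t,x)-\bar q_t$ and $m(t,x)-q_t$ differ by at most $\delta_n$. Consequently,

$$\begin{aligned}
m(t,x)&<q_t-2\delta_n&&\text{for }x\in B_t,\\
|m(t,x)-q_t|&\le4\delta_n&&\text{for }x\in A_t\cap S_n,\\
m(t,x)&>q_t+2\delta_n&&\text{for }x\notin A_t\cup B_t.
\end{aligned} \tag{4.5}$$

Put $M=8c_4+c_5$. The middle line of (4.5), (A4) and (3.1) show that, for large $n$ and all $t$,

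$$a_t\le G_t(q_t+4\delta_n)-G_t(q_t-4\delta_n)+c_5\delta_n\le M\delta_n. \tag{4.6}$$

The other two lines show that, for $|y-q_t|\le2\delta_n$, the set $\{x:m(t,x)\le y\}$ contains $B_t$ and is contained in $A_t\cup B_t$. Integrating $f(t,\cdot)$ over this set, we obtain

$$G_t(y)=b_t+\int_{A_t}\mathbf 1_{\{m(t,x)\le y\}}f(t,x)\,dx\qquad(|y-q_t|\le2\delta_n). \tag{4.7}$$

In particular $a_t>0$, because $G_t$ is not constant near $q_t$.

Now consider the summands in (3.2),

$$F_i(y)=b_{t_i}+a_{t_i}\mathbf 1_{\{m(t_i,Z_i)\le y\}}.$$

They are nondecreasing and conditionally independent. By (4.6), $F_i$ takes its values in $[b_{t_i},b_{t_i}+\gamma]$ with $\gamma=M\delta_n$. By (4.7), the conditional mean of $F_i(y)$ is $G_{t_i}(y)$ whenever $|y-q_{t_i}|\le2\delta_n$. Since $\lambda_n\to0$ and $\delta_n\to0$, we have

$$s=LM\delta_n\lambda_n\le\min\{2\delta_n,\epsilon\}$$

for all $n$ beyond a nonrandom threshold. Hence Lemma 2 applies under the conditional distribution. Integrating over $\mathcal D_n$ gives, for all large $n$,

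$$\mathbf P\Big(\sup_{t\in[0,1]}|\hat q_t^{(IS)}-q_t|>LM\delta_n\lambda_n+\frac{CR^p}{c_1}h_n^p\Big)\le\mathbf P(E_n^c)+\frac2{n^2}.$$

The right-hand side tends to zero, which proves the first assertion.

For the bandwidth (3.3), the terms $\delta_n\lambda_n$ and $h_n^p$ equal $\delta_n^{2p/(2p+1)}(\log n/n)^{p/(2p+1)}$ multiplied by $c_6^{-1/2}$ and $c_6^p$, respectively. The second assertion follows. ∎

**Remark 4.** Assumption (A3) was used only to obtain (4.4). If instead $|q_t-q_{t'}|\le C'|t-t'|^{p'}$ for some $C'>0$ and $p'\in(0,1]$, then (4.4) holds with $\omega_n=C'(Rh_n)^{p'}$. Both theorems therefore remain true with this condition in place of (A3) and with $p'$ in place of $p$.
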